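# Memory Capacity of Noisy Bounded Confidence Models with Moving Radical Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field bounded confidence model with confidence range $R<1/2$, noise level $\sigma\ge3$, and radicals of relative mass $M$. If the radicals are at rest, the stationary opinion profile is unique for every $M$. We ask how much of its initial profile the society can remember forever if the radicals move according to a prescribed schedule. For fixed $R$, we (i) show that $M\ge C\sigma^2\log^3\sigma$ suffices for periodic radicals to store on the order of $\sqrt{M/(\sigma^2\log M)}$ bits, and to apply any prescribed map to the stored value once per period, (ii) prove that, at fixed $L^1$ resolution, no schedule stores more than a constant multiple of this amount, and (iii) prove that, for large $\sigma$ and $M\le c\sigma^2\log^3\sigma$, the initial profile is forgotten exponentially fast under every schedule. For large noise, both the capacity and the mass at which memory appears are thus determined up to constant factors.

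## 1. Introduction

In bounded confidence models, each individual is attracted by the opinions that are close to its own [2]. With noise and in the limit of a large population, these models lead to a nonlinear Fokker–Planck (FP) equation. Weak noise allows clusters to form, whereas strong noise drives every initial profile to the same state [3, 4].

Leaders, media and stubborn groups are commonly represented by *radicals*, who influence others without being influenced themselves [5, 6]. Kolarijani, Proskurnikov and Mohajerin Esfahani [1] treat the density of radical opinions as an infinite-dimensional input to the FP equation. For a constant input of mass $M$, they prove exponential stability when $\sigma^2$ exceeds a threshold that grows linearly in $M$. They also show that the stationary state is unique for $\sigma^2>16R/\log3$, whatever the mass [1, Section 4.1]. Goddard et al. [7] study the model numerically under several boundary conditions, again with fixed radicals.

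An input, however, may vary in time. Suppose that the noise is so strong that no fixed radicals can sustain two steady profiles. *Can moving radicals give the society a permanent memory, and how many bits can it hold?* The radicals do not observe the society, so any memory must be maintained by the weak attraction among the normal agents.

Two lines of work come closest to this question. Feng, Qu and Zhao [8] prove non-uniqueness of periodic measures for time-dependent McKean–Vlasov equations, including the Curie–Weiss model at low temperature. Zhuang et al. [9] simulate cellular automata with periodically driven Langevin oscillators on a lattice, using strong interactions designed for that purpose. In our setting, the interaction is fixed and arbitrarily weak relative to the noise, and only a one-body force on an interval is modulated. We know of no earlier construction of permanent memory, or matching capacity bounds, in this regime.

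**Main Contributions.** For fixed $R<1/2$ and $\sigma\ge3$:

- (i) periodic radicals of mass $M\ge C\sigma^2\log^3\sigma$ turn the society into a programmable register with on the order of $\sqrt{M/(\sigma^2\log M)}$ bits (Theorem 2.1);
- (ii) this number of bits is optimal up to a constant factor at fixed $L^1$ resolution (Theorem 2.2);
- (iii) for large $\sigma$, the mass $\sigma^2\log^3\sigma$ is optimal up to a constant factor, because below it the system is incrementally input-to-state stable (Theorem 2.3).

Section 2 contains the model and the statements. The three theorems are proved in Sections 3, 4 and 5, respectively, and Section 6 discusses their scope. Appendix A proves an inequality for convex functions.

**Notations.** Let $X=[0,1]$, and let $\mathcal P(X)$ be the set of probability densities on $X$. We write $\|\cdot\|_1$ for the $L^1(X)$ norm and for the corresponding norm of measures. The variation of a function on $X$ is denoted by $\operatorname{Var}$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ depend at most on $R$ and may differ between occurrences. Further dependence is shown in brackets, as in $C[\delta]$.

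## 2. Model Description and Main Theoretical Results

### 2.1. Macroscopic Model with Moving Radicals

Throughout, $0<R<1/2$ and $\sigma\ge3$. As in [1], densities on $X$ are extended to even $2$-periodic functions, and

$$\rho_t=\big[\rho\,\big(w\star(\rho+M\rho_r(t))\big)\big]_x+\frac{\sigma^2}{2}\rho_{xx},\qquad w(x)=x\,\mathbf 1_{|x|\le R}.\tag{1}$$

An *input* is any measurable map $t\mapsto\rho_r(t)\in\mathcal P(X)$. Put

$$B[\mu](x)=-(w\star\mu)(x)=\int_{-R}^Rs\,\mu(x+s)\,\mathrm ds .$$

Then $B[1]=0$, $B[\mu]$ is odd about $0$ and $1$, and

$$B[\mu]'(x)=R\mu(x+R)+R\mu(x-R)-\int_{x-R}^{x+R}\mu .$$

Hence

$$\|B[\mu]\|_\infty\le\|\mu\|_1,\qquad \operatorname{Var}B[\mu]\le2\|\mu\|_1,\qquad\|B[\mu]'\|_\infty\le2\|\mu\|_\infty.\tag{2}$$

The theorems are stated in the time variable of (1). Everywhere else we use the rescaled time $\sigma^2t$, and we set

$$\varepsilon=\sigma^{-2},\qquad\Lambda=M/\sigma^2 .$$

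A *solution* of (1) is the family of densities $\rho(t)$ of the diffusion

$$\mathrm dY_t=\big(\varepsilon B[\rho(t)]+\Lambda B[\rho_r(t)]\big)(Y_t)\,\mathrm dt+\mathrm dW_t,\tag{3}$$

reflected at $0$ and $1$. We call $Y$ the *agent*.

By Girsanov's theorem and Pinsker's inequality, two reflected diffusions with unit noise, bounded drifts $b,\tilde b$ and the same initial law satisfy

$$\|\operatorname{Law}(Y_t)-\operatorname{Law}(\tilde Y_t)\|_1\le\Big(\int_0^t\|b(s)-\tilde b(s)\|_\infty^2\,\mathrm ds\Big)^{1/2}.\tag{4}$$

Picard iteration with (2) and (4) gives a unique solution for each initial density. For two solutions with the same input, the same estimates and $(1-\varepsilon\sqrt2)^{-1}\le5/4$ give

$$\|\rho(t)-\tilde\rho(t)\|_1\le\tfrac54\|\rho(s)-\tilde\rho(s)\|_1,\qquad s\le t\le s+2.\tag{5}$$

The *memory capacity* $\operatorname{Cap}_\delta(\sigma,M)$ is the supremum of $\log_2m$ over all inputs and all families $\rho^1,\dots,\rho^m$ of solutions driven by that one input such that

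$$\liminf_{t\to\infty}\|\rho^i(t)-\rho^j(t)\|_1\ge\delta\qquad\text{for all }i\ne j.$$

For $M\ge2$, we write

$$\kappa=\sqrt{\frac{M}{\sigma^2\log M}}.$$

### 2.2. Main Theoretical Results

The first result shows that no noise level rules out permanent memory.

**Theorem 2.1 (Programmable memory).** *There are $c,C>0$ such that the following holds for $M\ge C\sigma^2\log^3\sigma$. There exist $m\ge\max\{2,e^{c\kappa}\}$ closed convex sets $\mathcal K_1,\dots,\mathcal K_m\subset\mathcal P(X)$, with nonempty interiors in $\mathcal P(X)$ and mutual $L^1$ distances at least $1/8$, having these properties.*

- ***Computation:** for every map $F$ of $\{1,\dots,m\}$ into itself, there is a periodic input, of some period $T\ge1$, such that $\rho(0)\in\mathcal K_i$ implies $\rho(T)\in\mathcal K_{F(i)}$. The input is piecewise constant in time and satisfies $1/2\le\rho_r\le3/2$.*
- ***Storage:** if $F$ is the identity, the input can be chosen so that solutions starting in different sets remain at distance at least $1/10$ at all times.*

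The next result limits the number of distinguishable profiles under any input.

**Theorem 2.2 (Upper bound).** *Let $M\ge2$ and $0<\delta<1$. For every input and every $t\ge1$, the set $\{\rho(t):\rho(0)\in\mathcal P(X)\}$ can be covered by $\exp\big(C[\delta](1+\kappa)\big)$ balls of $L^1$ radius $\delta$.*

In particular, the period map in Theorem 2.1 is compact, and it is continuous by (5). By Schauder's theorem, each cycle of $F$ of length $q$ carries a periodic point of the period map with least period $q$. Subharmonic responses of every order up to $e^{c\kappa}$ therefore occur.

The last theorem shows that the condition on $M$ has the correct order.

**Theorem 2.3 (Incremental stability).** *There are $c,\sigma_0>0$ such that the following holds for $\sigma\ge\sigma_0$ and $M\le c\sigma^2\log^3\sigma$. For some $\gamma=\gamma[\sigma,M]>0$, any solutions $\rho,\tilde\rho$ with inputs $\rho_r,\tilde\rho_r$ satisfy*

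$$\|\rho(t)-\tilde\rho(t)\|_1\le3e^{-\gamma t}\|\rho(0)-\tilde\rho(0)\|_1+\frac M\sigma\sup_{s\ge0}\|\rho_r(s)-\tilde\rho_r(s)\|_1 .$$

Combining the three theorems, with radius $\delta/3$ in Theorem 2.2, answers the question posed above.

**Corollary 2.4 (Capacity law).** *Let $0<\delta\le1/10$ and $\sigma\ge\sigma_0$. If $M\le c\sigma^2\log^3\sigma$, then $\operatorname{Cap}_\delta(\sigma,M)=0$. If $M\ge C\sigma^2\log^3\sigma$, then*

$$c\sqrt{\frac{M}{\sigma^2\log M}}\ \le\ \operatorname{Cap}_\delta(\sigma,M)\ \le\ C[\delta]\sqrt{\frac{M}{\sigma^2\log M}} .$$

The exponents can be understood as follows. Creating $N$ potential wells whose depth is $H$ times the noise variance takes a mass of order $\sigma^2N^2H$. Reliable operation needs $H$ of order $\log M$, which leaves about $\kappa$ wells. Amplifying the weak attraction among normal agents takes about $\log M$ wells. The two requirements meet when $M$ is of order $\sigma^2\log^3\sigma$.

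**Remark 2.5 (Connection to existing works).** The stability theorem [1, Theorem 2.3] concerns constant inputs and the $L^2$ norm, and it requires $M<\pi\sigma^2/(4R)$. For fixed $R$ and large $\sigma$, Theorem 2.3 covers all inputs, in $L^1$, on a range of masses larger by a factor of order $\log^3\sigma$.

Several ideas in the proofs come from elsewhere. The amplifier is Valiant's AND–OR tree [10], whose evaluation in logarithmic width is known from the *coin problem* for branching programs [11, 13]. Section 5 is inspired by the bounds for that problem in [11, 12], including the device of conditioning on some of the steps. Alternating between two registers is used in [9], and storing each bit with its negation goes back to von Neumann [14]. Coalescing particles were studied by Arratia [15]. Convex potentials are a standard tool for martingales; see [16] for their use in studying expected total variation.

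## 3. Construction of the Memory

This section proves Theorem 2.1. The radicals keep almost all agents in a short window, where the normal agents interact only through their mean opinion. The mean serves to read the stored bits.

### 3.1. Drifts Generated by Radicals

Let $r=\frac1{10}\min\{R,\frac12-R\}$ and $J=[\frac12-r,\frac12+r]$.

**Lemma 3.1 (Realization of drifts).** *There is $c_0\in(0,1)$, depending only on $R$, with the following property. Let $a:J\to\mathbb R$ be $2c_0\Lambda$-Lipschitz, with $a(\min J)\ge0\ge a(\max J)$. Then there is $\rho_r\in\mathcal P(X)$, with $1/2\le\rho_r\le3/2$, such that $\Lambda B[\rho_r]$ equals $a$ on $J$, is nonnegative to the left of $J$, and is nonpositive to its right.*

*Proof.* Put $\lambda'=2c_0\Lambda$, $x_0=\frac12-2r$ and $J'=[x_0,1-x_0]$. Extend $a$ affinely to $J'$ so that it vanishes at both endpoints. Solve $RZ'-Z=a$ with $Z(x_0)=0$, and note that $Z'(x_0)=0$. Set $\mu(x+R)=Z''(x)$ for $x\in J'$, and $\mu=0$ elsewhere on $X$. Then $\|\mu\|_\infty\le C\lambda'$, and for $x\in J'$,

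$$B[\mu](x)=\int_{x_0}^x(y+R-x)Z''(y)\,\mathrm dy=RZ'(x)-Z(x)=a(x).$$

By (2), $|B[\mu](x)|\le C\lambda'\min\{x,1-x\}$ on $X$.

Next let $\mu_0(y)=-(|y-\frac12|-r-R)_+$ on $X$, so that $B[\mu_0]=0$ on $J$. For $x\in(\frac12,1)$ and $0<s<R$, the point $x+s$ is farther from $\frac12+\mathbb Z$ than $x-s$. Hence $B[\mu_0]<0$ on $(\frac12+r,1)$. Moreover,

$$B[\mu_0]'(1)=2\int_0^R\big(\mu_0(1-R)-\mu_0(1-s)\big)\,\mathrm ds>0 .$$

Thus $B[\mu_0](x)\le-c(1-x)$ to the right of $J'$, and symmetrically on the left.

For large $C'$, the function $\nu=\mu+C'\lambda'\mu_0$ therefore generates a drift with the required values and signs. Take $\rho_r=1+(\nu-\int_X\nu)/\Lambda$, and choose $c_0$ small. ∎

### 3.2. Sites and Instructions

Let $\lambda=c_0\Lambda$. For a small constant $c_1$, let $N$ be the power of two in $(c_1\kappa/2,c_1\kappa]$. Define

$$K=200N,\qquad d=\frac r{2K},\qquad z_i=\tfrac12+id\quad(|i|\le K).$$

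The agent is *at site $i$* if $|Y-z_i|\le d/16$.

The constants are chosen in the following order. The programs in Lemma 3.3 and Proposition 3.4 have at most $M^A$ instructions, where $A$ is an absolute constant. Each instruction has an error probability of the form $\xi=C\lambda e^{-c\lambda d^2}$. Since $\lambda d^2\ge c\,c_1^{-2}\log M$, we can fix $c_1$ so small that $\lambda d^2$ is large and

$$\xi\le M^{-A-2},\qquad N\le\sqrt\lambda\le\sqrt M.\tag{6}$$

Finally, $\kappa/\log M=(\Lambda/\log^3M)^{1/2}$ and $\log M=\log\Lambda+2\log\sigma$. Taking the constant $C$ in Theorem 2.1 large therefore makes $N$ exceed any prescribed multiple of $\log M$.

For a finite set $S\subset J$, let $S'$ be the set of midpoints of its consecutive points. Let $a_S(x)$ point towards the nearest point of $S$ and have modulus $\lambda\operatorname{dist}(x,S\cup S')$. Given a *threshold* $\theta\in J$, we apply Lemma 3.1 to $a_S(x)+\varepsilon(x-\theta)$. Its hypotheses hold for all the sets $S$ used below. The total drift on $J$ is then $a_S+h$, where

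$$h(t,x)=\varepsilon\big(B[\rho(t)](x)+x-\theta\big),\qquad|h|\le1\ \text{ on }X.$$

All points of $J$ are within distance $R$ of each other and farther than $R$ from the mirror images of $J$. Hence

$$\big|\varepsilon^{-1}h(t,x)-(\mathbb EY_t-\theta)\big|\le2\,\mathbb P(Y_t\notin J),\qquad x\in J.\tag{7}$$

An *instruction* lasts two time units and has a fixed threshold, equal to $1/2$ unless specified. In an *idle* instruction, $S$ consists of all the points $z_j$. In the instruction $(i,\zeta)$, the point $z_i$ is replaced by $z_i+\zeta$ during the first unit and is deleted during the second. We use two kinds:

- a *move* from $i$ to an existing site $i\pm1$ has $\zeta=\pm d/4$;
- a *$p$-toss* at $i$, with $|i|<K$, has $\zeta=\Phi^{-1}(p)/\sqrt\lambda$, where $p=1/2$ or $p=p_*:=(\sqrt5-1)/2$.

A *program* is a finite sequence of instructions. It defines an input that does not depend on the solution.

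**Lemma 3.2 (Effect of an instruction).** *The following statements hold conditionally on the past.*

*(a) With probability at least $1-\xi$, an agent at site $j$ stays within $2d$ of $z_j$ and ends as follows: at the target of a move from $j$, at one of $j\pm1$ after a toss at $j$, and at $j$ after any other instruction. Otherwise we say that the instruction fails.*

*(b) Suppose that $-1\le h_-\le h\le h_+\le1$ on $J$ during a $p$-toss at the agent's site. The probability that the agent ends at the next site to the right lies between*

$$\Phi\big(\Phi^{-1}(p)+2h_-/\sqrt\lambda\big)-\xi\quad\text{and}\quad\Phi\big(\Phi^{-1}(p)+2h_+/\sqrt\lambda\big)+\xi .$$

*(c) From any position in $X$, an idle instruction ends with the agent at some site with probability at least $1/100$.*

*Proof.* Let the instruction occupy $[0,2]$, and put $Q_t=W_t+\int_0^th(s,Y_s)\,\mathrm ds$. Let $E$ be the event

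$$|Q_t-Q_s|\le\tfrac d{200}\big(1+2\lambda(t-s)\big)\qquad\text{for all }0\le s\le t\le2 .$$

We have $\mathbb P(\exists t:|W_t|>\alpha(1+\lambda t))\le2e^{-2\alpha^2\lambda}$. Apply this with $\alpha=d/800$, starting from each multiple of $1/\lambda$. Since $\lambda d\ge200$, we obtain $\mathbb P(E^c)\le C\lambda e^{-c\lambda d^2}$.

On $E$, while the agent is in $J$ at distance at least $d/32$ from $S\cup S'$, it advances along $a_S$ by at least $\lambda d(t-s)/50-d/200$ during $[s,t]$. Consider an agent within $2d$ of $S$ and at least $d/8$ from $S'$. It comes within $d/32$ of the nearest point of $S$ in time $C/\lambda$, and then remains within $d/16$ of that point. Applying this to both time units proves (a), except for a toss at the agent's own site.

For such a toss, put $\eta_t=Y_t-z_i$. On $E$, the field felt by the agent is $-\lambda(\eta_t-\zeta)$ during the first unit. During the second it is $\lambda\eta_t$, until $|\eta_t|$ reaches $d/2$. Up to that exit time, variation of constants gives

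$$\eta_t=e^{\lambda(t-1)}\big(\Xi+O(e^{-\lambda})\big)-\int_t^2e^{-\lambda(s-t)}\,\mathrm dQ_s,\qquad\Xi=\zeta+\int_0^2e^{-\lambda|s-1|}\,\mathrm dQ_s .$$

On $E$, integration by parts bounds the subtracted integral by $3d/200$. If $|\Xi|\ge e^{-\lambda/4}$, the exit therefore occurs before time $3/2$, on the side given by the sign of $\Xi$. The agent then settles at the neighboring site on that side.

Under the Girsanov measure that makes $Q$ a Brownian motion, $\Xi$ is Gaussian with variance $(1-e^{-2\lambda})/\lambda$. The Cauchy–Schwarz inequality gives $\mathbb P(|\Xi|<e^{-\lambda/4})\le Ce^{-\lambda/10}$, which completes (a). On $E$, the variable $\Xi$ lies between the two Gaussian variables

$$\zeta+\int_0^2e^{-\lambda|s-1|}\,\mathrm dW_s+2h_\pm(1-e^{-\lambda})/\lambda .$$

This proves (b), after adjusting the constants in $\xi$.

During an idle instruction, the drift on all of $X$ points towards the nearest $z_j$, up to an error of at most $1$. By Tanaka's formula, the distance from $Y_t$ to $\{z_j\}$ is at most $1+t+\tilde W_t$ until it vanishes, where $\tilde W$ is a Brownian motion. The distance thus vanishes by time $1$ with probability at least $\Phi(-2)>1/50$. On $E$ the agent then stays at that site, which proves (c). ∎

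Any nondecreasing map from a set of sites into the sites can be executed with at most $(2K+1)^2$ moves. First treat the sites that go left, beginning with the leftmost. Then treat those that go right, beginning with the rightmost. We call this a *relocation*.

### 3.3. Amplification of a Weak Force

**Lemma 3.3 (Amplifier).** *For each site $o$ with $|o|<K-N$, there is a program acting only on sites within $N$ of $o$ that takes an agent from $o$ to one of $o\pm1$, unless an instruction fails. If $h\ge\varepsilon d$ on $J$ throughout the program, the agent ends at $o+1$ with probability at least $1-2M^{-2}$. If $h\le-\varepsilon d$, the same holds for $o-1$.*

*Proof.* Number the sites relative to $o$. We define programs $\mathsf A_j$ that take $0$ to one of $\pm(j+1)$. The program $\mathsf A_0$ is a $p_*$-toss. For odd $j$, the program $\mathsf A_j$ is as follows.

1. Run $\mathsf A_{j-1}$.
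2. Relocate $-j$ to $-(j+1)$ and $j$ to $0$.
3. Run $\mathsf A_{j-1}$ again.
4. Relocate $\pm j$ to $\pm(j+1)$.

The agent ends on the right exactly when both runs send it to the right, so $\mathsf A_j$ computes an AND. For even $j\ge2$, step 2 is replaced by its mirror image, which gives an OR.

With independent tosses of probability $p$, the program $\mathsf A_{2D}$ ends on the right with probability $g^{\circ D}(p)$, where $g(p)=1-(1-p^2)^2$. We have

$$g(p)-p=p(1-p)(p^2+p-1),\qquad g'(p_*)=4p_*^2>1,\qquad g'(0)=g'(1)=0 .$$

Consequently $D=O(\log M)$ iterations, with an absolute implied constant, bring $p_*+M^{-2}$ within $M^{-2}$ of $1$ and $p_*-M^{-2}$ within $M^{-2}$ of $0$. The program has $O(4^D)$ instructions, and $2D+1\le N$ by the choice of constants.

Suppose $h\ge\varepsilon d$. Since $\varepsilon d/\sqrt\lambda\ge c\varepsilon/\Lambda=c/M$, Lemma 3.2(b) shows that each toss goes right with conditional probability at least $p_*+M^{-2}$. Assign independent outcomes of this probability to the tosses that the agent skips. The outcomes then dominate an independent sequence, and the result is an increasing function of them. By (6), failures have total probability at most $M^{-2}$.

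The case $h\le-\varepsilon d$ is analogous. A final relocation brings the two outputs to $\pm1$. ∎

### 3.4. Registers

For a word $s\in\{0,1\}^N$, let $\pi_s^+$ be the following law on sites. For each $l\le N$, it gives mass $1/(3N)$ to the site $2l-1+s_l$. It gives the remaining mass $2/3$ to the site $2N+1$, called the *reservoir*. The pair $\{2l-1,2l\}$ is the $l$-th *cell*. The law $\pi_s^-$ is the same, except that the reservoir is at site $0$.

Let $[\rho]$ be the law of the site of an agent with density $\rho$, with an extra symbol for agents at no site. Put

$$\mathcal K_s^\pm=\big\{\rho\in\mathcal P(X):\|[\rho]-\pi_s^\pm\|_1\le d\big\}.$$

These sets are closed and convex, with nonempty interiors in $\mathcal P(X)$. A *layer* is a map $\mathsf L:\{0,1\}^N\to\{0,1\}^N$ in which every output bit has the form $s_\alpha\wedge s_\beta$ or $s_\alpha\vee s_\beta$, possibly with $\alpha=\beta$.

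**Proposition 3.4 (One layer with error correction).** *For every layer $\mathsf L$ and each sign, there is a program that maps $\mathcal K_s^\pm$ into $\mathcal K_{\mathsf L(s)}^\mp$ for all $s$.*

*Proof.* We start from $\mathcal K_s^+$. For $\mathcal K_s^-$, left and right are interchanged in Steps 1, 2 and 4, and Step 3 is unchanged. We write $o(d)$ for errors of size $O(N^{-2}\log^2N)$. By (6), these include errors of size $O(M^{-2})$.

*Step 1: collection.* Run $\lceil M\rceil$ idle instructions. Then relocate all sites below $1$ to $1$, and all sites above $2N+1$ to $2N+1$.

By Lemma 3.2 and (6), outside an event of probability $O(M^{-2})$, the agent is at a site after the idle phase and no instruction in the whole program fails. Agents that start in a cell or in the reservoir stay there during this step. The law of the site thus remains within $d+o(d)$ of $\pi_s^+$. In particular, the reservoir now has mass $2/3+\eta$, where $|\eta|\le d/2+o(d)$.

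*Step 2: splitting.* Split the reservoir into $2N$ *groups* by $\log_2(2N)$ rounds of $\frac12$-tosses. Before each round, place the current groups three sites apart from each other and from the cells.

We compare with an *ideal agent*, which starts from $\pi_s^+$, obeys all moves and has exactly fair tosses. In each instruction, let $\theta$ be the mean position of the ideal agent at the start of that instruction, computed for the word $s=0$. For any other word, the ideal mean differs from $\theta$ by at most $d$.

Suppose $|h|\le\bar h$ on $J$ throughout this step. By Lemma 3.2(b) and (6), the real and ideal agents can be coupled to visit the same sites, except with probability

$$d/2+o(d)+\bar h\,N^{-1}\log_2(2N).\tag{8}$$

First use (8) with $\bar h=1$. Together with Lemma 3.2(a) and (7), it gives $|h|\le CN^{-1}\log N$ on $J$. With this improved bound, the last term of (8) is $o(d)$. The reservoir is therefore divided equally among the groups, up to a total error $o(d)$.

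*Step 3: reading and writing.* The $N$ groups farthest from the old cells will become the new cells. Number them from left to right and process them one at a time.

Suppose that group $j$ is to receive $s_\alpha\wedge s_\beta$ or $s_\alpha\vee s_\beta$. Put the old cells on the sites $1,\dots,2N$, and arrange all groups in their order within $10N$ sites of them. Give each processed group two adjacent sites for its two outputs. Give every other group one site, and leave $N$ free sites on each side of group $j$. Then relocate these sites by

$$i\longmapsto i+60N\big(\mathbf 1_{i\ge2\alpha}+\mathbf 1_{i\ge2\beta}\big).$$

This opens wide gaps inside the old cells $\alpha$ and $\beta$. Let $\theta_0$ be the ideal mean in this arrangement for $s=0$, with all processed groups at their left sites. Run the amplifier on group $j$, with $\theta=\theta_0+10d$ for an OR and $\theta=\theta_0+30d$ for an AND.

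During this run,

$$\big|\mathbb EY_t-\theta_0-20d\,(s_\alpha+s_\beta)\big|\le5d.\tag{9}$$

Indeed, the gaps contribute $60Nd\,(s_\alpha+s_\beta)/(3N)$ to the mean. Apart from these gaps, every agent outside group $j$ stays within $3d$ of the position used to compute $\theta_0$. Group $j$ has ideal mass $1/(3N)$ and stays within $(N+2)d$ of its starting site, so it contributes an error of at most $d$. Failed instructions and mismatches with the ideal agent in Steps 1–2 have probability at most $d$. Note that (9) holds regardless of the amplifier's outputs.

By (7) and (9), $h\ge\varepsilon d$ throughout the run if the required bit is $1$, and $h\le-\varepsilon d$ if it is $0$. By Lemma 3.3, all but a fraction $2M^{-2}$ of group $j$ receives the correct bit.

*Step 4: erasure.* Relocate the new cells to the sites $1,\dots,2N$. Merge the old cells and the other $N$ groups at site $0$.

Up to a total error $o(d)$, each new cell has mass $(2/3+\eta)/(2N)$ at the correct site. The distance from $\pi^-_{\mathsf L(s)}$ is therefore at most $|\eta|+o(d)\le d$.

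The program does not depend on $s$. It consists of $\lceil M\rceil$ idle instructions, $O(N)$ relocations and tosses, and $N$ amplifiers. Its length is thus at most $M^A$ for an absolute constant $A$, as required for (6). ∎

*Proof of Theorem 2.1.* Let $n=N/8$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^ne^{-n/8}$ points. A greedy choice gives $m\ge e^{n/8}$ vectors $v^1,\dots,v^m$ at mutual distances at least $n/4$. Let $s^i$ consist of four copies of $(v^i,\neg v^i)$, and set $\mathcal K_i=\mathcal K_{s^i}^+$. Distinct words $s^i$ differ in at least $N/4$ positions.

The map $s^i\mapsto s^{F(i)}$ is a composition of layers. Keep the first $2n$ bits $(v,\neg v)$ unchanged, and set the next $2n$ bits, the accumulators, to $v_1\wedge\neg v_1=0$. For each $i$, compute the indicator of $v=v^i$ in one spare bit, as a conjunction of $n$ literals. Add it by OR to the accumulators at which $(v^{F(i)},\neg v^{F(i)})$ equals $1$. Finally, copy the accumulators into all four blocks.

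Add an identity layer if necessary to make the number of layers even. Concatenate the programs of Proposition 3.4 and repeat them periodically. The rescaled period is at least $M\ge\sigma^2$, so $T\ge1$.

For storage, use two identity layers. Between any two instructions, the word is displayed on $2N$ distinct sites that do not depend on it, with total mass error at most $2d$. These are the old cells in Steps 1–3 and the new cells in Step 4. At such times, including time $0$, solutions from different sets $\mathcal K_i$ are at distance at least

$$2\cdot\frac N4\cdot\frac1{3N}-4d\ge\frac18 .$$

By (5), their distance is at least $1/10$ at all intermediate times. ∎

## 4. Coalescence and the Upper Bound

This section proves Theorem 2.2. Call $b(t,x)=B[\mu(t)](x)$ a *$V$-drift* if $\operatorname{Var}b(t,\cdot)\le V$ for all $t$. Mollification preserves this bound and converges in $L^2_{\mathrm{loc}}(0,\infty;C(X))$. By (4), the transition kernels then converge in $\|\cdot\|_1$, uniformly in the starting point. In this section and the next, we may therefore assume that all drifts are smooth.

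Start finitely many reflected diffusions with the same $V$-drift. Let them move independently until they meet, and merge them when they do. Let $n(\tau)$ be the number of distinct particles after time $\tau$.

**Lemma 4.1 (Coalescence).** *For every integer $k\ge1$, uniformly in the starting time and configuration,*

$$\mathbb P\big(n(\tau)>k\big)\le2\exp\big(-c\,\tau k\,e^{-CV/k^2}\big).$$

*Proof.* Consider $j\ge2$ independent particles $Y^1<\dots<Y^j$, driven by $W^1,\dots,W^j$. Let $u=1/(V+j^2)$, and let $E$ be the event that two of them meet by time $u$. We claim that

$$\mathbb P(E)\ge ce^{-CV/j^2}.\tag{10}$$

We may assume $\mathbb P(E)\le1/2$. Define

$$g_i=Y_0^{i+1}-Y_0^i+\int_0^u\!\int_{Y_t^i}^{Y_t^{i+1}}|b_x(t,x)|\,\mathrm dx\,\mathrm dt .$$

On $E^c$ we have $\sum_ig_i\le1+Vu\le2$. By Markov's inequality, $\mathbb P(E^c,\ g_i\le8/j)\ge1/4$ for some deterministic $i$. By Chebyshev's inequality, the event

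$$E'=E^c\cap\{g_i\le8/j\}\cap\{W_u^{i+1}-W_u^i\le4/j\}$$

has probability at least $1/8$.

Replace $W^{i+1}_t$ by $W^{i+1}_t-vt$, where $v=13/(ju)$. By comparison, the resulting path satisfies $\tilde Y\le Y^{i+1}$. Suppose that $E'$ holds and $\tilde Y$ does not meet $Y^i$. Then $\tilde Y$ stays between $Y^i$ and $Y^{i+1}$. Reflection can only decrease $\tilde Y-Y^i$, so

$$0<\tilde Y_u-Y_u^i\le g_i+4/j-13/j<0,$$

a contradiction. Thus $E$ has probability at least $1/8$ under the shifted noise. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $1/64\le\mathbb P(E)e^{v^2u}$. Since $v^2u=169(1+V/j^2)$, this proves (10).

By (10) and the Markov property, the expected time until at most $k$ particles remain is at most

$$\sum_{j>k}Cj^{-2}e^{CV/j^2}\le Ck^{-1}e^{CV/k^2}.$$

This bound is uniform in the starting time and configuration. Applying Markov's inequality on successive intervals of twice this length proves the lemma. ∎

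*Proof of Theorem 2.2.* In rescaled time, $t\ge\sigma^2$. Let $\tau=\delta^2\sigma^2$, and let $P$ be the transition kernel on $[t-\tau,t]$ for the drift $\Lambda B[\rho_r]$ alone. This is a $V$-drift with $V=2\Lambda$. By (4), every $\rho(t)$ is within $\varepsilon\sqrt\tau\le\delta/3$ of a mixture of the laws $P(x,\cdot)$.

Choose $k=\lceil C'\kappa\rceil$, with $C'$ so large that $e^{CV/k^2}\le M^{1/4}$. Summing the tail bound of Lemma 4.1 gives, for every initial configuration,

$$\mathbb E\,n(\tau)\le k+C\tau^{-1}M^{1/4}\le C[\delta](1+\kappa).$$

Suppose that the laws $P(x_i,\cdot)$, with $x_1<\dots<x_q$, are pairwise at distance at least $\delta/3$. The coalescing system started at these points couples them, so

$$(q-1)\frac\delta3\le\sum_i\|P(x_{i+1},\cdot)-P(x_i,\cdot)\|_1\le2\,\mathbb E\,n(\tau).$$

Hence a maximal such family has $q\le C[\delta](1+\kappa)$ members. Every mixture of the laws $P(x,\cdot)$ is within $\delta/3$ of the convex hull of this family. That hull is covered by $(9/\delta)^q$ balls of radius $\delta/3$. ∎

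## 5. Stability below the Critical Mass

This section proves Theorem 2.3. The main step is to show that a $V$-drift amplifies a small force by a factor of at most $\exp(CV^{1/3})$. We begin with a discrete-time estimate.

**Lemma 5.1 (Chains with few effective states).** *Let $k,\ell,L\ge1$ be integers. Let $(Y_t)_{t=0}^n$ be a Markov chain on $X$ with kernels $P_1,\dots,P_n$, where $n\le2^\ell$. Suppose that for each $t$ there is a random map $\phi_t:X\to X$, always taking at most $k$ values, such that*

$$\|P_t(x,\cdot)-\operatorname{Law}(\phi_t(x))\|_1\le2^{-L}\qquad\text{for all }x.$$

*For measurable $f:X\to[0,1]$, the martingale $U_t=\mathbb E[f(Y_n)\mid Y_t]$ satisfies*

$$\sum_{t=1}^n\mathbb E|U_t-U_{t-1}|\le C^kL\binom{\ell+k}k\Big(\mathbb E|U_n-U_0|+n^22^{-L}\Big).$$

*Proof.* We first consider a martingale $Z_t\in[-1,1]$ with at most $n$ steps, with $Z_0=0$, and with at most $k$ possible values at each time. Let $\Delta$ be the mean absolute value of its last term. Put

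$$\Psi_t(a)=\mathbb E|Z_t-a|,\qquad H_t=\Psi_t-\Psi_{t-1}\ge0 .$$

Each $\Psi_t$ is convex and piecewise affine with at most $k$ kinks, and $\Psi_t-\Psi_0\le\Delta$. By conditional Jensen's inequality, $H_t(a)\ge\mathbb E[|Z_t-a|;Z_{t-1}=a]$. Hence $\mathbb E|Z_t-Z_{t-1}|\le k\max H_t$.

The function $H_t$ vanishes outside $[-1,1]$, and Markov's inequality gives $|H_t'(a)|\le2\min\{1,\Delta/|a|\}$. Consider the intervals $\pm[2^{-m},2^{1-m}]$ for $1\le m\le L$. On each of them, the maximum of $H_t$ exceeds its maximum on an equally spaced grid of $2^\ell$ points by at most $2\Delta2^{-\ell}$. On $[-2^{-L},2^{-L}]$ we have $H_t\le H_t(0)+2^{1-L}$, and $\sum_tH_t(0)=\Delta$. Applying Lemma A.1 to each of the $2L$ grids gives

$$\sum_t\mathbb E|Z_t-Z_{t-1}|\le C^kL\binom{\ell+k}k\big(\Delta+n2^{-L}\big).\tag{11}$$

We now return to the chain and condition on $Y_0$. Replacing each $P_t$ by the kernel of $\phi_t$ changes every expectation in the statement by $O(n2^{-L})$. We may thus assume $Y_t=\phi_t(Y_{t-1})$, with independent maps. The last increment contributes at most $2\,\mathbb E|U_n-U_0|$.

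Fix a parity, let $\mathcal G$ be generated by the maps of the other parity, and put

$$U_t'=\mathbb E[f(Y_n)\mid\mathcal G,\phi_1,\dots,\phi_t].$$

Given $\mathcal G$, each $U_t'$ with $t<n$ has at most $k$ possible values. Indeed, for $t\ge1$ one of $\phi_t,\phi_{t+1}$ is then fixed, and $U_t'$ is a function of its output. For $t$ of the chosen parity, independence gives

$$U_t-U_{t-1}=\mathbb E[U_t'-U_{t-1}'\mid\phi_1,\dots,\phi_t].$$

Moreover, $\mathbb E|U_{n-1}'-U_0'|\le2\,\mathbb E|U_n-U_0|$. Apply (11) to $Z_t=U_t'-U_0'$, $t<n$, conditionally on $\mathcal G$. Then use Jensen's inequality and add the bounds for the two parities. ∎

**Proposition 5.2 (Bound on amplification).** *There is a constant $V_0$ such that every $V\ge V_0$ admits a time $\tau_*$ with the following properties.*

*(a) Over any interval of length $\tau_*$, a $V$-drift contracts $L^1$ distances between probability laws by a factor of $1/4$.*

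*(b) For two $V$-drifts $b,\tilde b$, the same initial law, and $t\le\tau_*$,*

$$\|\operatorname{Law}(Y_t)-\operatorname{Law}(\tilde Y_t)\|_1\le e^{CV^{1/3}}\sup_{[0,t]\times X}|b-\tilde b| .$$

*Proof.* Put $\ell_i=2^i\lceil V^{1/3}\rceil$ and $\tau_i=2^{\ell_i}$. Let $I$ be the first index with $\ell_I\ge C_*V$, and set $\tau_*=\tau_I$ and $L=2\ell_I$. For a large constant $C_*$, Lemma 4.1 with $k=1$ proves (a). Note that $L\le CV$ and $I\le C\log V$.

*Random maps.* For $i<I$, take $k_i=\lceil C'\sqrt{V/\ell_i}\,\rceil$, with $C'$ so large that $e^{CV/k_i^2}\le\sqrt{\tau_i}$. If $V_0$ is large, Lemma 4.1 gives

$$\mathbb P\big(n(\tau_i)>k_i\big)\le2e^{-c\sqrt{\tau_0}}\le2^{-L-2}.$$

On a time interval of length $\tau_i$, round the starting point to a fine grid and run coalescing particles from that grid. If more than $k_i$ particles remain, replace the resulting map by a constant map. The transition kernel is $L^1$-continuous in the starting point. For a fine enough grid, this random map therefore satisfies the hypothesis of Lemma 5.1 with $k=k_i$.

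*Passage between scales.* Fix a $V$-drift, a time $t\le\tau_*$ and a measurable $f:X\to[0,1]$. Let $U_s=\mathbb E[f(Y_t)\mid Y_s]$, which is a continuous martingale, and put

$$S_i=\sum_{1\le j\le t/\tau_i}\mathbb E|U_{j\tau_i}-U_{(j-1)\tau_i}| .$$

Then $S_I\le1$. Group the terms of $S_i$ into consecutive intervals of length $\tau_{i+1}$, and apply Lemma 5.1 to each group. At most one group is incomplete, and the errors $n^22^{-L}$ sum to at most $\tau_*^22^{-L}=1$. Thus

$$S_i\le\Gamma_i(S_{i+1}+2),\qquad\Gamma_i=C^{k_i}L\binom{\ell_{i+1}+k_i}{k_i}.$$

We have $k_i\le C2^{-i/2}V^{1/3}$ and $\ell_{i+1}/k_i\le C2^{3i/2}$. Using $\binom{\ell+k}k\le(e(1+\ell/k))^k$, we obtain

$$\sum_{i<I}\log(3\Gamma_i)\le CV^{1/3}\sum_{i\ge0}(1+i)2^{-i/2}+C\log^2V\le CV^{1/3}.$$

Hence $S_0\le e^{CV^{1/3}}$.

*Response.* Put $h=\tilde b-b$. For $0\le\vartheta\le1$, the function $b+\vartheta h$ is a $V$-drift. For the corresponding diffusion, Girsanov's formula gives

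$$\frac{\mathrm d}{\mathrm d\vartheta}\mathbb Ef(Y_t)=\mathbb E\Big[f(Y_t)\int_0^th\,\mathrm dW\Big]=\mathbb E\int_0^th\,\mathrm d\langle U,W\rangle .$$

Cut $[0,t]$ at the multiples of $\tau_0$. By the Kunita–Watanabe and Burkholder–Davis–Gundy inequalities, a piece $[u,v]$ contributes at most

$$C\|h\|_\infty\sqrt{\tau_0}\ \mathbb E\sup_{u\le s\le v}|U_s-U_u|$$

in absolute value. The supremum is at most $1$. Integrating Doob's weak-type inequality bounds its expectation by $2^{-L}+L\,\mathbb E|U_v-U_u|$. The derivative is therefore bounded in modulus by

$$C\sqrt{\tau_0}\,L(S_0+1)\|h\|_\infty\le e^{CV^{1/3}}\|h\|_\infty .$$

Integrating over $\vartheta$ and taking the supremum over $f$ proves (b). ∎

*Proof of Theorem 2.3.* By (2), the drifts of both solutions are $V$-drifts with $V=\max\{V_0,2(1+M)/\sigma^2\}$. Choose $c$ and $\sigma_0$ so that the factor $G=e^{CV^{1/3}}$ in Proposition 5.2 is at most $\sigma/5$. Put

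$$y(t)=\|\rho(t)-\tilde\rho(t)\|_1,\qquad\eta=G\Lambda\sup_s\|\rho_r(s)-\tilde\rho_r(s)\|_1,$$

and let $\bar y$ be the supremum of $y$ on $[s,s+\tau_*]$.

Compare both solutions with the diffusion that starts from $\tilde\rho(s)$ and uses the drift of $\rho$. Since $G\varepsilon\le1/5$, Proposition 5.2 gives

$$\bar y\le y(s)+\tfrac15\bar y+\eta,\qquad y(s+\tau_*)\le\tfrac14y(s)+\tfrac15\bar y+\eta .$$

Thus $\bar y\le\frac54(y(s)+\eta)$ and $y(s+\tau_*)\le\frac12y(s)+\frac54\eta$. Iteration yields

$$y(t)\le3\cdot2^{-t/\tau_*}y(0)+5\eta .$$

Since $5G\Lambda\le M/\sigma$, the theorem follows with $\gamma=\sigma^2\tau_*^{-1}\log2$. ∎

## 6. Final Remarks

At high noise, fixed radicals leave the society with a single steady profile, however large their mass. Moving radicals can give it a permanent, programmable memory. The mass needed is of order $\sigma^2\log^3\sigma$, and within a constant factor of this mass the capacity rises from zero to order $\log\sigma$ bits.

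These results concern the macroscopic equation and inputs of large weight. The parameter $M$ is best read as the strength of an external signal, and the constants have not been optimized. The sets $\mathcal K_i$ contain periodic solutions, but we have not shown that these are unique or asymptotically stable. The dependence of the capacity on $R$, and the lifetime of the memory in a finite population, are not addressed here.

## Appendix A. Increasing Sequences of Convex Functions

**Lemma A.1.** *Let $\Psi_0\le\dots\le\Psi_n$ be convex piecewise affine functions on $\mathbb R$, each with at most $k$ kinks. Let $a_1,\dots,a_n$ belong to an arithmetic progression of $2^\ell$ terms. Then*

$$\sum_{t=1}^n(\Psi_t-\Psi_{t-1})(a_t)\le33\cdot66^k\binom{\ell+k}k\sup(\Psi_n-\Psi_0).$$

*Proof.* We may assume that the progression is $2^{-\ell}\mathbb Z\cap[0,1)$. Let $I_m(t)$ be the half-open dyadic interval of length $2^{-m}$ containing $a_t$. Write $2I$ and $3I$ for the open concentric dilates of an interval $I$. Then $3I_{m+1}(t)\subset2I_m(t)$.

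The *type* of $t$ is the set of $m\in\{0,\dots,\ell-1\}$ for which $\Psi_t$ has a kink in $3I_m(t)\setminus3I_{m+1}(t)$. A type has at most $k$ elements, so there are at most $\binom{\ell+k}k$ types.

Fix a type $\mathcal T$. Let $A_m$ be the least constant such that

$$\sum_{\substack{s<t\le s',\ a_t\in I\\ t\text{ of type }\mathcal T}}(\Psi_t-\Psi_{t-1})(a_t)\le A_m\sup_{3I}(\Psi_{s'}-\Psi_s)$$

for all $s\le s'$ and all dyadic intervals $I$ of length $2^{-m}$. Telescoping gives $A_\ell\le1$, and bisection gives $A_m\le2A_{m+1}$. We claim that

$$A_m\le33A_{m'}\qquad\text{if }m<m'\le\ell\text{ and }\mathcal T\cap[m,m')=\emptyset.\tag{12}$$

The complement of $\mathcal T$ consists of at most $k+1$ intervals of integers. Hence (12) gives $A_0\le2^k33^{k+1}$, and summing over the types proves the lemma.

To prove (12), fix $I,s,s'$, and let $\Delta=\sup_{3I}(\Psi_{s'}-\Psi_s)$. For every $t$ in the sum, all kinks of $\Psi_t$ in $3I$ lie in $3I_{m'}(t)\subset2I$. Divide these times into three classes according to the index of $I_{m'}(t)$ modulo $3$. Within a class, the intervals $3I_{m'}(t)$ are equal or disjoint.

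List one class in increasing order, and cut it into maximal runs on which $I_{m'}(t)$ is constant. Let the $i$-th run have interval $I^i$ and last time $t_i$. Put $t_0=s$ and $G_i=\Psi_{t_i}-\Psi_{t_{i-1}}\ge0$. The $i$-th run contributes at most $A_{m'}\sup_{3I^i}G_i$. For $i=1$, this is at most $A_{m'}\Delta$.

For $i\ge2$, assume by symmetry that $3I^{i-1}$ lies to the left of $3I^i$. Let $y$ be the left endpoint of $3I^i$, let $x_0$ be the left endpoint of $3I$, and write $2I=(x_1,x_2)$. The function $\Psi_{t_i}$ is affine on $[x_0,y]$, so $G_i$ is concave and nonnegative there. Hence

$$G_i(y)\le\frac{y-x_0}{x_1-x_0}\,G_i(x_1)\le5G_i(x_1).$$

The function $\Psi_{t_{i-1}}$ is affine on $[y,x_2]$, so $G_i$ is convex there. It follows that

$$\sup_{3I^i}G_i\le5\big(G_i(x_1)+G_i(x_2)\big).$$

These bounds telescope to at most $10\Delta$. Each of the three classes thus contributes at most $11A_{m'}\Delta$, which proves (12). ∎
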